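# The Optimal Granularity Trade-Off under Independent Task Slowdowns

Claude

*Autonomous unpublished manuscript*

### How little can be lost to overhead and idling in parallel systems

**Abstract.** Dividing a job into many tasks reduces the time that workers spend idle, but every task incurs overhead. Queueing analyses of this trade-off use tasks of equal mean size. We determine its asymptotic optimum over all non-preemptive policies, including adaptive ones, when a task's execution time is its size multiplied by an iid slowdown. The slowdown may have any unbounded distribution with finite mean that satisfies a mild tail condition. The least possible loss is asymptotically equal to an explicit integral of its Lorenz curve. This holds uniformly in the number of workers, throughout the regime in which the loss can be made a vanishing fraction of the workload. For exponential tasks the optimal loss grows like the squared logarithm of the workload, whereas equal tasks lose at least its square root. In this case we also find the exact asymptotic price of fixing the partition in advance, which is a factor $12/\pi^2$ for two workers. Finally, we deduce the largest stability region of split-merge systems. For exponential tasks, Poisson arrivals and fixed partitions, we also find the order of the least excess mean sojourn time of split-merge and single-queue fork-join systems.

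## 1 Introduction

A job running on $l$ workers loses capacity in two ways. Workers pay overhead for each task, and they stand idle while the last tasks finish. Bora, Walker and Fidler [1] measured this trade-off on Apache Spark. They derived bounds for $k$ iid exponential tasks without overhead, and used an approximation with overhead to locate a good value of $k$.

This leaves open how much of the loss is unavoidable. A small task is useful near the end of a job and wasteful near its beginning, and a scheduler can also react to what it has seen. We ask for the least loss that any such scheduler can achieve.

### 1.1 Systems, models, and prior results

In the **split-merge** model, a job starts only after its predecessor departs. In the **single-queue fork-join** model, a free worker takes the next waiting task, whichever job it belongs to. Bounds for $k=l$ are given in [3], [4], and for $k>l$ in [1], [2].

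We use the scaling from the experiments of [1]: execution times are independent, and changing the size of a task rescales its distribution. We allow unequal sizes and non-exponential distributions, and we treat overhead without approximation.

Decreasing task sizes are an old idea in parallel loop scheduling. Kruskal and Weiss [5] studied equal chunks of iid iterations. Guided self-scheduling [6], factoring [7], tapering [8] and Hagerup's strategy [9] use decreasing chunks. The idea of limiting the probability that a chunk finishes late appears in [7], [8].

The closest rigorous work is by Bast [10], [11]. She proves upper and lower bounds on wasted time in terms of a priori estimates of processing times and the deviations from them. She also shows that equal chunks are in general far from optimal. To our knowledge, this literature does not determine the optimum for a given unbounded slowdown distribution. We determine it, including its leading constant and its dependence on $l$.

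### 1.2 Introduction to tapered tasks

A heuristic calculation suggests the answer. Suppose each task costs $a$ units of worker time, and a task of size $x$ starts when work $u$ is unassigned. With slowdown $\xi$ it runs for time $x\xi$, so the other workers idle for about $[(l-1)x\xi-u]_+$ in total. The loss per unit of work is

$$\frac{a+\mathsf E[(l-1)x\xi-u]_+}{x}.$$

For continuous $\xi$ this is smallest when the task outlasts the rest of the job with probability $a/u$. The minimum is $(l-1)\Lambda(a/u)$, where $\Lambda(p)$ is the share of the mean of $\xi$ contributed by its largest fraction $p$ of values. This suggests a total loss of

$$\Gamma=\int_0^L\min\{1,(l-1)\Lambda(a/u)\}\,du$$

for a job of workload $L$.

Theorem 1 proves that $\Gamma$ is the asymptotic optimum when $\Gamma/L\to0$ and the slowdown is regular in the sense of Definition 2. The main difficulty is the lower bound. A policy might use long tasks that are already running to hide further large tasks, and this must be excluded over arbitrarily many scales. Section 4 treats fixed partitions with exponential tasks, and Section 5 returns to the queueing models.

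## 2 Task granularity as a control problem

### 2.1 Execution model

There are $l\ge2$ workers, and we write $d=l-1$. A job of **nominal workload** $L$ is cut into tasks of sizes $x_1,\dots,x_k$ that sum to $L$. Task $i$ occupies one worker without interruption for its **service time**

$$Q_i=O_i+Y_i,\qquad Y_i=x_i\xi_i .$$

The **slowdowns** $\xi_i\ge0$ are iid with mean one. The **overheads** $O_i\ge0$ are iid with mean $c$ and independent of the slowdowns. Tasks are numbered by their start times $0\le V_1\le V_2\le\cdots$. The **unassigned work** before task $i$ is $u_i=L-\sum_{j<i}x_j$.

**Definition 1 (Policy).** Let $\mathcal F_i$ be generated by $(\xi_j,O_j)_{j\le i}$ and any side information independent of all slowdowns and overheads. While $u_i>0$, a policy chooses $x_i\in(0,u_i]$, $V_i$, and a worker that is free at $V_i$. These choices are $\mathcal F_{i-1}$-measurable, and $k$ is almost surely finite. A **static partition** is a deterministic list of sizes, from which every free worker immediately takes the next task.

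A policy may thus even know the service times of running tasks. The policies that we construct observe only the execution times of finished tasks.

Let $\psi(t)=\mathsf E[\xi-t]_+$.

**Definition 2 (Regular slowdown).** The slowdown is regular if $\psi(t)>0$ for all $t$, and there is a $\nu\ge1$ such that $\psi(2t)\ge\psi(t)^\nu$ for all $t\ge1$.

Exponential, gamma, phase-type, Weibull and lognormal distributions are regular, as are Pareto distributions with finite mean. Bounded distributions are not.

### 2.2 Overhead

The last task finishes at time $\Delta=\max_i(V_i+Q_i)$, and the total **idle time** is $I=l\Delta-\sum_iQ_i$. Given a price per task $a>0$ with $a\ge c$, define the **loss** and its optimum over all policies by

$$J=ak+I,\qquad J^*=\inf\mathsf E J .$$

Suppose that, as in [1], each task also adds a pre-departure delay $c^{pd}$, and put $a=c+lc^{pd}$. Since $\mathsf E\sum_iQ_i=L+c\,\mathsf Ek$, the **job service time** $S=\Delta+kc^{pd}$ satisfies

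$$l\,\mathsf ES=L+\mathsf EJ. \tag{1}$$

We omit the constant per-job delay of [1], which no policy affects. Throughout, we assume that overhead is no more variable than a task of size $a$:

$$\mathsf E[O_i-s]_+\le a\,\psi(s/a)\quad\text{for all }s\ge0. \tag{2}$$

By Jensen's inequality this holds for constant overhead. For exponential slowdowns it also holds for the constant-plus-exponential overhead fitted in [1].

### 2.3 Notation and background

Let $q(p)=\min\{t\ge0:\mathsf P[\xi>t]\le p\}$. The upper **Lorenz curve** has the standard representation [13]

$$\Lambda(p)=\int_0^pq(s)\,ds=\min_{t\ge0}\{pt+\psi(t)\}, \tag{3}$$

with the minimum attained at $t=q(p)$. It is concave and nondecreasing, and $\Lambda(p)\ge\min\{p,1\}$. Put

$$g(u)=\min\{1,d\Lambda(a/u)\},\qquad \Gamma(w)=\int_0^wg(u)\,du,\qquad\Gamma=\Gamma(L).$$

Then $g(u)$ is nonincreasing and $ug(u)$ is nondecreasing.

The **efficient regime** means any sequence of systems with a fixed slowdown distribution and $\Gamma/L\to0$. The parameters $l$, $L$, $a$ and the overhead distribution may all vary along the sequence.

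**Lemma 1 (Basic estimates).** *Let $\xi$ be regular.*

*(a) For each $\delta\in(0,1]$ there are $C$ and $\gamma\in(0,\frac12]$ such that $\psi(\delta t)\le C\psi(2t)^\gamma$ for $t\ge0$. There is also a $C_1\ge1$ such that $\psi(2t)/t\ge\exp(-C_1t^{C_1})$ for $t\ge1$.*

*(b) In the efficient regime, $g(K\Gamma)\to0$ and $\Gamma(K\Gamma)=o(\Gamma)$ for each fixed $K>0$. In particular, $da=o(\Gamma)$.*

*(c) For each $\eta\in(0,1)$ there are $\bar t,\theta>0$ with the following property. Under any policy, select tasks of size at most $y$, the selection of task $i$ being $\mathcal F_{i-1}$-measurable. The probability that the running sum of $(1-\eta)x_i-\min\{Y_i,\bar tx_i\}$ over selected tasks ever reaches $z>0$ is at most $e^{-\theta z/y}$.*

*Proof.* (a) Choose $j$ with $2^j\delta\ge2$. If $\delta t\ge1$, then $\psi(2t)\ge\psi(\delta t)^{\nu^j}$. Otherwise $\psi(2t)\ge\psi(2/\delta)>0$. Since $\psi\le1$, the first claim follows. The second follows from $\psi(2^j)\ge\psi(1)^{\nu^j}$.

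(b) Monotonicity of $ug(u)$ gives, for $w\le L$,

$$\Gamma\ge wg(w)\ln\frac Lw,\qquad \Gamma(w)\le wg(w)\Bigl(1+\ln\frac1{g(w)}\Bigr).$$

Take $w=K\Gamma$. The last claim follows from $g(\Gamma)\ge\min\{1,da/\Gamma\}$.

(c) Choose $\bar t$ so that $Z=1-\eta-\min\{\xi,\bar t\}$ has negative mean. Then $\mathsf Ee^{sZ}\le1$ on some interval $0\le s\le\theta$. The exponential of $\theta/y$ times the running sum is therefore a supermartingale, and the maximal inequality applies. ∎

We also use Graham's list scheduling argument [12]. If no worker idles while work is unassigned, then $lV_i\le\sum_{j<i}Q_j$. Applying this to the task that finishes last gives

$$I\le d\max_iO_i+\max_i\Bigl\{dY_i-\sum_{j>i}Y_j\Bigr\}. \tag{4}$$

## 3 The optimal trade-off

**Theorem 1 (Optimal granularity).** *Let the slowdown be regular and let the overhead satisfy (2).*

*(i) For all parameters, $J^*\ge\Gamma/C$, where $C$ depends only on the slowdown distribution.*

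*(ii) In the efficient regime,*

$$J^*=(1+o(1))\int_0^L\min\{1,(l-1)\Lambda(a/u)\}\,du .$$

*(iii) Static partitions attain (ii) if $q(p)/\ln(1/p)\to\infty$ as $p\to0$, or if $\xi$ is exponential and $l\to\infty$.*

By (i) and (ii), the efficient regime is exactly the regime in which the loss can be made $o(L)$.

For exponential slowdowns, $\Lambda(p)=p\ln(e/p)$ for $p\le1$. Here $g=1$ up to a point $u_0=\Theta(al\ln l)$, and for $L\ge u_0$,

$$\Gamma=u_0+\frac{da}2\ln\frac L{u_0}\,\ln\frac{e^2Lu_0}{a^2}.$$

The efficient regime is therefore $L/(al\ln l)\to\infty$, and in it

$$J^*\sim\Gamma\sim\frac{(l-1)a}{2}\,\ln\frac{L}{al\ln l}\,\ln\frac{lL}{a}. \tag{5}$$

For a power tail $\mathsf P[\xi>t]\sim C_0t^{-\alpha}$ with $\alpha>1$, the theorem gives instead

$$J^*\sim\frac{\alpha^2}{\alpha-1}\,(l-1)\,a\,(C_0L/a)^{1/\alpha}.$$

### 3.1 A lower bound for every policy

**Lemma 2 (Lower bound).** *For each $\varepsilon\in(0,\frac18]$ there is a $K$, depending only on $\varepsilon$ and the regular slowdown distribution, such that every policy with $\bar J=\mathsf EJ<\infty$ satisfies*

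$$\bar J\ge(1-4\varepsilon)\bigl(\Gamma(L)-\Gamma(K\bar J)\bigr).$$

Taking $\varepsilon=\frac18$ and using $\Gamma(w)\le w$ proves Theorem 1(i). For the lower bound in (ii) we may assume $\bar J\le\Gamma$, and then Lemma 1(b) applies.

*Proof.* Put $v=K\bar J$. We may assume $v<L$. Constants $C$ below depend only on $\varepsilon$ and the slowdown distribution.

**Accounting.** Let $B_i$ be the sum, and $b_i$ the maximum, of the residual service times at $V_i$ of the tasks $j<i$. Both are $\mathcal F_{i-1}$-measurable, and at most $d$ of these residuals are positive. Counting idle time after $V_i$ gives

$$I\ge l\max\{b_i,Q_i\}-B_i-\sum_{j\ge i}Q_j. \tag{6}$$

Let $M_i=\mathsf E[J\mid\mathcal F_i]$. The conditional mean of the future execution times equals the unassigned work. The conditional mean of the future overhead is covered by the price of the future tasks, because $a\ge c$. Hence, on $\{i\le k\}$,

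$$M_{i-1}\ge lb_i-B_i-u_i,\qquad M_i\ge ai+[dY_i-B_i-u_i]_+ . \tag{7}$$

Let the stopping time $\tau\le k$ be the first $i$ at which one of the following occurs:

- (S1) $u_{i+1}<v$;
- (S2) $dY_i>(1+2\varepsilon)u_i$;
- (S3) $u_{i+1}\ge v$ and $B_{i+1}>\varepsilon u_{i+1}$.

For $i\le\tau$ we have $u_i\ge v$ and $B_i\le\varepsilon u_i$. Since (S2) does not occur before $\tau$, (7) gives

$$M_\tau\ge\sum_{i\le\tau}\bigl(a+[dY_i-(1+2\varepsilon)u_i]_+\bigr).$$

Write $t_i=u_i/(dx_i)$. Taking expectations, and then using (3) and the concavity of $\Lambda$, we obtain

$$\bar J\ge\mathsf E\sum_{i\le\tau}\bigl(a+dx_i\psi((1+2\varepsilon)t_i)\bigr)\ge\frac1{1+2\varepsilon}\,\mathsf E\sum_{i\le\tau}x_ig(u_i). \tag{8}$$

In particular, $\mathsf E\tau\le\bar J/a$ and $\mathsf E\sum_{i\le\tau}x_i\psi(2t_i)\le\bar J$. It remains to show that, with high probability, all these tasks are small relative to $u_i$ and the process stops by (S1). We use four events.

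**No large conditional loss.** Let $\mathcal E_1$ be the event that $\sup_iM_i<\varepsilon v$. By Doob's inequality it fails with probability at most $1/(\varepsilon K)$.

**Small tasks.** Let $\mathcal E_2$ be the event that $\sum_{i\le\tau}x_i\psi(2t_i)\le\sqrt K\bar J$. It fails with probability at most $K^{-1/2}$.

Say that task $i\le\tau$ has **level** $m\ge0$ if $2^mv\le u_i<2^{m+1}v$. Put $r=u_i/x_i$, so that $r\ge\max\{1,t_i\}$. On $\mathcal E_2$, a task of level $m$ satisfies $\psi(2r)/r\le2^{-m}K^{-1/2}$. By Lemma 1(a),

$$\frac{u_i}{x_i}\ge r_m:=\Bigl(\frac{\ln(2^m\sqrt K)}{C_1}\Bigr)^{1/C_1}. \tag{9}$$

**Few long tasks.** Put $\delta=\varepsilon/68$. Call task $i$ **long** if $dQ_i>\delta u_i$, and **short** otherwise. Let $\mathcal E_3$ be the event that at most $\delta l$ tasks $i\le\tau$ are long.

We use $\mathsf P[\xi>2s]\le\psi(s)/s$ with $s=\delta t_i/4$, Lemma 1(a), and Markov's inequality for $O_i$. On $\{i\le\tau\}$ they give

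$$\mathsf P[i\text{ is long}\mid\mathcal F_{i-1}]\le Cd\,\frac{x_i}{u_i}\,\psi(2t_i)^\gamma+\frac{2dc}{\delta v}.$$

With $p=1/(1-\gamma)$ we have, on every sample path,

$$\sum_{i\le\tau}x_iu_i^{-p}\le\int_0^\infty\max\{u,v\}^{-p}\,du=Cv^{1-p}.$$

Hölder's inequality therefore gives

$$\mathsf E\sum_{i\le\tau}\frac{x_i}{u_i}\psi(2t_i)^\gamma\le\bar J^\gamma(Cv^{1-p})^{1-\gamma}\le CK^{-\gamma}.$$

Also $c\,\mathsf E\tau/v\le1/K$. The expected number of long tasks is thus at most $CdK^{-\gamma}$, and $\mathcal E_3$ fails with probability at most $CK^{-\gamma}$.

**No level passes too quickly.** Let $\mathcal E_4$ be the event that, for every $m$, the sum of $x_i/2-Y_i$ over the tasks of level $m$ with $x_i\le2^{m+1}v/r_m$ is at most $2^mv/8$. By Lemma 1(c) with $\eta=\frac12$, it fails with probability at most $\sum_me^{-\theta r_m/16}$. This tends to zero as $K\to\infty$, by dominated convergence.

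Choose $K$ so that $r_0\ge1/\varepsilon$ and the four events hold together with probability at least $1-\varepsilon$. We now work on their intersection. By (9), $u_{i+1}\ge(1-\varepsilon)u_i$ for all $i\le\tau$.

**The process stops by (S1).** Condition (S2) would give $M_\tau\ge\varepsilon v$ by (7), contrary to $\mathcal E_1$.

To exclude (S3), put $j=\tau+1$, suppose $u_j\ge v$, and write $U=u_j+B_j$. By (7) and $\mathcal E_1$ we have $lb_j\le2U$. Long tasks therefore contribute at most $2\delta U$ to $B_j$.

Let $i<j$ be a short task that is still running at $V_j$. We claim that $u_i\le32U$. This is clear if $u_i\le4u_j$. Otherwise let $m+1$ be the level of $i$. Then $u_j<2^mv$, so all tasks of level $m$ lie strictly between $i$ and $j$. Their sizes sum to at least

$$(1-\varepsilon)2^{m+1}v-2^mv\ge\tfrac34\,2^mv .$$

By (9) and $\mathcal E_4$, their execution times sum to at least $2^mv/4\ge u_i/16$. This work is either performed during $[V_i,V_j]$ or counted in $B_j$. Since $V_j-V_i\le Q_i$, we get

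$$u_i/16\le lQ_i+B_j\le2\delta u_i+B_j .$$

Hence $u_i\le32B_j$, which proves the claim.

At most $d$ short tasks are running, each with residual at most $32\delta U/d$. Altogether $B_j\le34\delta U=\frac\varepsilon2(u_j+B_j)$. Thus $B_j\le\varepsilon u_j$, which excludes (S3).

**Conclusion.** The intervals $[u_{i+1},u_i]$ with $i\le\tau$ now cover $[v,L]$. On each of them $g(u_i)\ge(1-\varepsilon)g(u)$, because $ug(u)$ is nondecreasing. By (8),

$$\bar J\ge\frac{(1-\varepsilon)^2}{1+2\varepsilon}\int_v^Lg(u)\,du\ge(1-4\varepsilon)\bigl(\Gamma(L)-\Gamma(v)\bigr).\qquad∎$$

### 3.2 An asymptotically optimal policy

A task can be late because it is slow, or because the tasks after it are unusually fast. The calculation of Section 1.2 ignores the second cause. We control it by a refinement step that is rarely used.

*Proof of the upper bounds in Theorem 1.* Fix $\varepsilon\in(0,\frac18]$ and put $v=\varepsilon\Gamma$. By Lemma 1(b), $g(v)\to0$ and $a/v\to0$. Take $\bar t$ and $\theta$ from Lemma 1(c) with $\eta=\varepsilon$.

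**The policy.** Let $w_m=(1-\varepsilon)^mL$, and let $\bar m$ be the last index with $w_{\bar m}\ge v$. Divide the job into blocks of sizes $s_m=\varepsilon w_m$ for $0\le m<\bar m$, followed by a remainder $w_{\bar m}\le2v$. Cut the remainder into $\lceil w_{\bar m}/a\rceil$ equal tasks. For each block set $p_m=a/w_m$ and

$$t_m=q(p_m)+\frac{\varepsilon\Lambda(p_m)}{p_m},\qquad k_m=\Bigl\lceil\frac{\varepsilon dt_m}{1-4\varepsilon}\Bigr\rceil,\qquad N_m=\Bigl\lceil\frac{\ln(1/p_m)}{\theta\varepsilon k_m}\Bigr\rceil .$$

Cut block $m$ into $k_m$ tasks of size $y_m=s_m/k_m$. Free workers take tasks in order.

Before starting a task of block $m$, compute the block's **observed deficit**. This is $(1-\varepsilon)$ times the total size of its started tasks, minus the execution times of its finished tasks. The first time this exceeds $\varepsilon s_m/2$, refine every unstarted task of the block into $N_m$ equal pieces.

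By (3),

$$p_mt_m+\psi(t_m)\le(1+\varepsilon)\Lambda(p_m). \tag{10}$$

Since $\xi$ is unbounded and $p_m\le a/v$, both $t_m$ and $k_m/d$ tend to infinity uniformly in $m$. Moreover $\Lambda(p_m)\ge\psi(t_m)$, so $1/p_m\le t_m/(\varepsilon\psi(t_m))$. By Lemma 1(a), $N_m$ is bounded by a fixed polynomial in $k_m$.

**Number of tasks.** At most $d$ tasks are unfinished when a task starts. Before refinement, the observed deficit therefore exceeds the running sum of Lemma 1(c) by at most $d\bar ty_m$, which is eventually below $\varepsilon s_m/4$. Thus block $m$ is refined with probability at most $e^{-\theta\varepsilon k_m/4}$, and its expected number of tasks is $(1+o(1))k_m$. Since $s_mp_m=\varepsilon a$,

$$a\,\mathsf Ek\le2v+a+\frac{1+o(1)}{1-4\varepsilon}\sum_mds_mp_mt_m. \tag{11}$$

**Idle time.** Over the unrefined tasks of block $m$, the sum of $(1-\varepsilon)x_i-Y_i$ is at most $\varepsilon s_m/2+y_m\le\varepsilon s_m$, by the refinement rule. Over the refined tasks it exceeds $\varepsilon s_m$ with probability at most $e^{-\theta\varepsilon k_mN_m}\le p_m$, by Lemma 1(c). Consequently

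$$G=\sum_m\Bigl[(1-3\varepsilon)s_m-\sum_{i\in\text{block }m}Y_i\Bigr]_+$$

has mean at most $\sum_ms_mp_m=\varepsilon a\bar m$. For a task $i$ in block $m$,

$$\sum_{j>i}Y_j\ge(1-3\varepsilon)(w_{m+1}-w_{\bar m})-G\ge(1-4\varepsilon)w_m-2v-G,$$

and $(1-4\varepsilon)w_m\ge dx_it_m$. So (4) gives

$$I\le3v+G+\sum_m\sum_{i\in\text{block }m}dx_i[\xi_i-t_m]_+ +\sum_i[dO_i-v]_+ +\sum_{i\in\text{remainder}}[dY_i-v]_+ .$$

Once $g(v)<1$, equation (3) shows that $q(a/v)\le v/(da)$, and hence that $d\psi(v/(da))\le g(v)$. By (2), and since remainder tasks have size at most $a$, each term of the last two sums has conditional mean at most $ag(v)$. Therefore

$$\mathsf EI\le3v+\varepsilon a\bar m+\sum_mds_m\psi(t_m)+2g(v)\,a\,\mathsf Ek .$$

The second and fourth terms are $o(a\,\mathsf Ek)$. Also $\sum_mds_m\Lambda(p_m)=\sum_ms_mg(w_m)\le\Gamma$, because $g$ is nonincreasing. Combining these facts with (10) and (11) yields

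$$\mathsf EJ\le\Bigl(5\varepsilon+\frac{1+\varepsilon}{1-4\varepsilon}+o(1)\Bigr)\Gamma .$$

Letting $\varepsilon\downarrow0$ proves (ii).

Finally, $N_m=1$ whenever $\ln(1/p_m)\le\theta\varepsilon^2d\,q(p_m)$. Under either hypothesis of (iii) this eventually holds for all $m$, and the policy is then static. ∎

## 4 Static partitions with exponential tasks

In many systems the partition is fixed before the job starts. In this section $\xi$ is exponential. If $X\ge0$ is independent of $\xi$, memorylessness gives

$$\mathsf P[s\xi>X]=\mathsf Ee^{-X/s}, \tag{12}$$

and on this event $s\xi-X$ is exponential with mean $s$.

We also use two standard facts. First, completion times under a static partition are monotone in the service times and in the times at which workers become available [14]. Second, suppose that $Z_1,\dots,Z_k\ge0$ satisfy $\mathsf E[Z_i-s]_+\le ae^{-s/a}$ for all $s\ge0$. Integration gives $\mathsf E[Z_i-s]_+^2\le2a^2e^{-s/a}$, and the choice $s=a\ln k$ yields

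$$\bigl\|\max_iZ_i\bigr\|_2\le a(\ln k+\sqrt2). \tag{13}$$

### 4.1 Equal tasks

Let $H_l$ be the $l$th harmonic number. For $k\ge l$ equal tasks without overhead, [1, Lem. 1] states that $l\,\mathsf E\Delta=L+l(H_l-1)L/k$. By monotonicity, the loss with overhead is at least $\max\{ak,\ l(H_l-1)L/k\}$. For $k<l$ we have $\mathsf E\Delta\ge H_kL/k\ge H_lL/l$. Thus, if $L\ge2al$, every equal partition has

$$\mathsf EJ\ge\sqrt{aL\,l(H_l-1)}. \tag{14}$$

This exceeds (5) by an unbounded factor throughout the efficient regime.

### 4.2 An explicit tapered partition

Fix a cap $\bar x\in[a,\infty]$ and build the list backwards from the last task. When the tasks listed so far have total size $u$, put in front of them a task of size

$$z(u)=\max\Bigl\{a,\ \min\Bigl\{\bar x,\ \frac{u}{l\ln(e+u/a)}\Bigr\}\Bigr\}. \tag{15}$$

Shorten the first task so that the total is $L$. This is essentially guided self-scheduling [6] with a logarithmic correction.

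**Lemma 3 (Tapered partition).** *For exponential slowdowns in the efficient regime, the partition (15) satisfies*

$$ak\le\frac{l+1}{l-1}\Gamma+\frac{aL}{\bar x}+o(\Gamma),\qquad\mathsf EI=o(\Gamma),\qquad\mathsf EI^2=o(L\Gamma).$$

In particular, without a cap it is asymptotically optimal as $l\to\infty$.

*Proof.* By (5), $la\ln(L/a)=o(\Gamma)$. Let $v$ solve $v=al\ln(e+v/a)$. Then $v\ge2a$ and $v=O(al\ln l)=o(\Gamma)$.

At most $v/a+1$ tasks have $u<v$, and at most $L/\bar x$ have size $\bar x$. Every other task, except possibly the first, has size $z=u/(l\ln(e+u/a))\in[a,u/l]$. Since $e+u/a\le eu/a$, it satisfies $a/z\le(l/d)g(u)$. Therefore

$$a\le\frac{l+1}{d}\int_u^{u+z}g(s)\,ds .$$

Summing proves the first claim.

In (4), the overheads and the tasks with $u<v$ contribute $O(la\ln(L/a))$ in $2$-norm. This follows from (13), since $k\le L/a+1$.

Now take a task $i$ with $u=u_{i+1}\ge v$. It and all later tasks have size at most $z(u)$. By (12) and the inequality $\ln(1+s/d)\ge s/l$ on $[0,1]$,

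$$\mathsf P\Bigl[dY_i>\sum_{j>i}Y_j\Bigr]=\prod_{j>i}\Bigl(1+\frac{x_j}{dx_i}\Bigr)^{-1}\le e^{-u/(lz(u))}\le\frac au .$$

For these tasks, the means of $[dY_i-\sum_{j>i}Y_j]_+$ sum to at most $da\sum_i x_i/u_{i+1}\le2da\ln(L/a)$. The second moments sum to at most $\sum_i2d^2x_i^2a/u_{i+1}\le2daL$. The remaining claims follow. ∎

### 4.3 The price of fixing the partition

Define the dilogarithm value

$$\zeta_l=\int_0^\infty\ln\Bigl(1+\frac{e^{-s}}{l-1}\Bigr)ds=\sum_{r\ge1}\frac{(-1)^{r-1}}{r^2(l-1)^r}.$$

**Theorem 2 (Static versus adaptive granularity).** *For exponential slowdowns in the efficient regime, the infimum $J^*_{\rm stat}$ of the expected loss over static partitions satisfies*

$$J^*_{\rm stat}=(1+o(1))\,\frac{J^*}{(l-1)\zeta_l}.$$

The factor is $12/\pi^2$ for $l=2$ and about $1.005$ for $l=50$. Adaptivity is therefore needed to attain Theorem 1 for fixed $l$, but is worth little on a large cluster.

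*Proof.* As $l\to\infty$ we have $d\zeta_l\to1$, and Theorem 1(iii) applies. Passing to subsequences, we may thus fix $l$ and let $L/a\to\infty$. By (5), we must show that $J^*_{\rm stat}\sim a\ln^2(L/a)/(2\zeta_l)$.

List the sizes backwards as $z_1=x_k,\dots,z_k=x_1$. For $\beta>0$ put

$$\Phi_m=\sum_{i=1}^{m-1}\ln\bigl(1+e^{\beta(\sqrt i-\sqrt m)}/d\bigr).$$

We have $\sqrt m-\sqrt{m-r}\ge r/(2\sqrt m)$, with asymptotic equality for $r=O(\sqrt m)$. Comparison with the integral defining $\zeta_l$ gives

$$\Phi_m\le2\zeta_l\sqrt m/\beta,\qquad\Phi_m\sim2\zeta_l\sqrt m/\beta. \tag{16}$$

**Upper bound.** Let $\beta^2<2\zeta_l$. Take the least $k$ with $a\sum_{m\le k}e^{\beta\sqrt m}\ge L$. Set $z_m=se^{\beta\sqrt m}$, with $s\le a$ chosen to make the total $L$. Then $k\le1+\beta^{-2}\ln^2(L/a)$. By (4), (12) and (13),

$$\mathsf EI\le da(\ln k+\sqrt2)+da\sum_{m\ge1}e^{\beta\sqrt m-\Phi_m},$$

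and the series converges by (16). Let $\beta^2\uparrow2\zeta_l$.

**Lower bound.** Let $\beta^2>2\zeta_l$, and take any static partition, with expected loss $\bar J$. We claim that, for a constant $K\ge1$ depending only on $\beta$ and $l$,

$$z_m\le K\bar Je^{\beta\sqrt m}\quad\text{for all }m. \tag{17}$$

Suppose $m$ is the first index that violates this. Put $z=z_m$ and $j=k-m+1$. Then $u_j\le mz$ and $ck\le\bar J\le z$. Since $b_j\ge B_j/d$, (7) gives

$$\mathsf EB_j\le d(\bar J+u_j)\le d(m+1)z .$$

Regard each task as paying its overhead first. Let $\mathcal A$ be the set of earlier tasks running at $V_j$, and let $B'\le B_j$ be their total residual execution time. Given the overheads and the history up to $V_j$, these residuals are independent exponentials with means $x_i$. In particular, $\mathsf E\sum_{i\in\mathcal A}x_i\le d(m+1)z$. As $|\mathcal A|\le d$, Jensen's inequality gives

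$$\mathsf E\sum_{i\in\mathcal A}\ln\Bigl(1+\frac{x_i}{dz}\Bigr)\le d\ln(m+2).$$

By (6), $I\ge[dY_j-X]_+$, where $X=\sum_iO_i+B'+\sum_{i>j}Y_i$ is independent of $\xi_j$. The minimality of $m$ gives $z_i/z\le e^{\beta(\sqrt i-\sqrt m)}$ for $i<m$. We apply (12), integrate out the exponential variables in $X$, and use Jensen's inequality once more:

$$\bar J\ge dz\,\mathsf Ee^{-X/(dz)}\ge z\,e^{-1-\Phi_m}(m+2)^{-d}\ge K\bar J\,\frac{e^{(\beta-2\zeta_l/\beta)\sqrt m}}{e\,(m+2)^d}.$$

The last fraction has a positive infimum over $m$. For large $K$ this is a contradiction, which proves (17).

Hence $L\le kK\bar Je^{\beta\sqrt k}$. By the upper bound we may assume $ak\le\bar J=O(a\ln^2(L/a))$. It follows that $\beta\sqrt k\ge(1-o(1))\ln(L/a)$. Use $\bar J\ge ak$ and let $\beta^2\downarrow2\zeta_l$. ∎

## 5 Split-merge and fork-join systems with tapered tasks

Jobs of nominal workload $L$ now arrive at times $A(n)$, forming an independent renewal process of rate $\lambda$. They depart at times $D(n)$, and $T(n)=D(n)-A(n)$ is the **sojourn time**. The **utilization** is $\varrho=\lambda L/l$, and $a=c+lc^{pd}$.

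### 5.1 Stability of split-merge

If one policy is applied independently to each job, the split-merge system is a GI|GI|1 queue with the mean service time in (1). It can therefore be stabilized whenever

$$\varrho<\varrho^*=\frac{L}{L+J^*}.$$

Conversely, arrival times and earlier jobs are side information in the sense of Definition 1. Even a policy that uses them has $\mathsf ED(n)\ge n(L+J^*)/l$, so $\mathsf ET(n)$ grows at least linearly if $\varrho>\varrho^*$. For regular slowdowns in the efficient regime, Theorem 1 thus gives the largest possible stability region:

$$1-\varrho^*\sim\frac1L\int_0^L\min\{1,(l-1)\Lambda(a/u)\}\,du .$$

### 5.2 Sojourn time bounds

As in [1], jobs in the single-queue fork-join model depart in sequence, and their pre-departure delay does not block workers. Let $\bar T=\limsup_n\mathsf ET(n)$. The mean sojourn time of the M|D|1 queue with service time $s$ is

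$$f(s)=s+\frac{\lambda s^2}{2(1-\lambda s)}.$$

Our reference is $T_0=f(L/l)$, which corresponds to perfect division with no overhead and no slowdowns.

**Theorem 3 (Optimal sojourn time).** *Assume exponential slowdowns, Poisson arrivals, fixed $\varrho\in(0,1)$, and the efficient regime. In both the split-merge and the single-queue fork-join model, the infimum $T^*$ of $\bar T$ over static partitions, the same for every job, satisfies*

$$T^*-T_0=\Theta\Bigl(\frac{\Gamma+\sqrt{aL}}{l}\Bigr),$$

*with constants depending only on $\varrho$. If also $aL=o(\Gamma^2)$, then in the split-merge model*

$$T^*-T_0\sim\frac12\Bigl(1+\frac1{(1-\varrho)^2}\Bigr)\frac\Gamma l,$$

*and no adaptive policy improves this asymptotically, even if it knows all arrival times.*

The term $\sqrt{aL}$ arises because splitting also reduces the variance of a job's total execution time. By (14) and (18) below, equal tasks have an excess that is larger by an unbounded factor as $l\to\infty$.

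*Proof.* For a static partition, monotonicity and induction over jobs show that fork-join departures are no later than split-merge departures. It suffices to bound fork-join from below and split-merge from above.

**Lower bound.** Let $L(n)$ be the total execution time of job $n$, and let $S(n)$ be its service time on an empty cluster. Let $W^0(n)$ be its waiting time in the single-server queue with service times $L(n)/l$. This is the ideal partition of [1].

We have $T(n)\ge W^0(n)+L(n)/l$, because jobs depart in sequence and there are only $l$ workers. We also have $T(n)\ge S(n)$, by monotonicity. Use the second inequality on the event $W^0(n)=0$, which is independent of job $n$'s tasks, and the first otherwise. The Pollaczek–Khinchine formula, (1), and $\operatorname{Var}L(n)=\sum_ix_i^2\ge L^2/k$ give

$$l(\bar T-T_0)\ge\frac{\varrho L}{2(1-\varrho)k}+(1-\varrho)\,\mathsf EJ. \tag{18}$$

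Since $\mathsf EJ\ge\max\{ak,J^*\}$, the lower bound follows from Theorem 1.

**Upper bound.** Use (15) with $\bar x=\sqrt{aL}$. We have $lS=\sum_iQ_i+I+lkc^{pd}$, and $\mathsf EO_i^2\le2a^2$ by (2). Lemma 3 gives

$$\operatorname{Var}(lS)\le2(\bar xL+2a^2k)+2\,\mathsf EI^2=O(L\sqrt{aL})+o(L\Gamma).$$

For split-merge,

$$\bar T=f(\mathsf ES)+\frac{\lambda\operatorname{Var}S}{2(1-\lambda\mathsf ES)}.$$

Here $\mathsf ES=(L+\mathsf EJ)/l$ with $\mathsf EJ=o(L)$, and $f'(L/l)=\frac12\bigl(1+(1-\varrho)^{-2}\bigr)$. Hence

$$l(\bar T-T_0)\le(1+o(1))\,f'(L/l)\,\frac{l+1}{l-1}\,\Gamma+O(\sqrt{aL}). \tag{19}$$

**The sharp constant.** By (5), $aL=o(\Gamma^2)$ forces $l\to\infty$, so (19) gives the stated constant as an upper bound.

Under any adaptive split-merge policy, $D(n)$ is at least $A(m)$ plus the service times of jobs $m,\dots,n$, for each $m\le n$. Given the arrivals, each of these service times has mean at least $(L+J^*)/l$. Comparison with the M|D|1 queue and convexity of $f$ give

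$$\bar T\ge f\Bigl(\frac{L+J^*}{l}\Bigr)\ge T_0+f'(L/l)\,\frac{J^*}{l}.$$

Theorem 1 completes the proof. ∎

## 6 Conclusions

For independent regular slowdowns, we determined the asymptotically least loss to overhead and idling whenever high efficiency is possible. The slowdown distribution enters through its Lorenz curve. For exponential tasks, almost all of the loss of an equal partition is avoidable in this regime. On large clusters the explicit list (15) is asymptotically as good as any adaptive scheduler.

The leading constants are asymptotic, and we have not measured the gain at particular cluster sizes. The results do not cover bounded slowdowns, preemption or replication. Nor do they cover tasks that are sums of iid iterations, as in [5] and the direct refinement model of [1]. The sharp sojourn time constant for the fork-join model remains open.
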